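# Consistency and Inconsistency of Bayesian Splines With Measurement Error and an Instrumental Variable

Claude

*Autonomous unpublished manuscript*

We study the Bayesian penalized spline for a regression whose predictor is measured with error and has a linear instrument. Carroll, Ruppert, Crainiceanu, Tosteson, and Karagas (2004) conjectured that the method is consistent when the number of knots $k$ tends to infinity. We settle this question for the posterior distribution in the normal structural model, with at most $n$ equally spaced knots that become dense on an interval covering the predictors. The true regression function can be any nonconstant Hölder function within a bounded distance of a straight line. Under the usual inverse gamma prior, the posterior is consistent if and only if $\log k/\log n\to0$. When $k$ is a power of $n$, the sampled curves oscillate and absorb part of the regression error, even if the truth is linear. Rescaling the prior restores consistency. For a probit response with a bounded true regression function, the unscaled prior already fails when $k$ is a large power of $\log n$. Finally, suppose that the regression errors are sub-Gaussian and have a normal component but are not homoscedastic normal. Then the normal-error posterior is inconsistent under every fixed prior on the curve that has full support.

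KEY WORDS: Hermite polynomials; Inverse gamma prior; Number of knots; Penalized splines; Posterior consistency; Structural modeling.

## 1. INTRODUCTION

### 1.1 Background and Problem Statement

Let $Y$ be a response with regression function $m$ on an unobserved predictor $X$. We observe an error-prone measurement $W$ and an instrument $S$ that is linear in $X$. Carroll, Ruppert, Crainiceanu, Tosteson, and Karagas (2004) showed that the instrument identifies the measurement error variance. They then estimated $m$ by extending the Bayesian P-spline of Berry, Carroll, and Ruppert (2002), which was the best method in their simulations.

Their theory for this method covers a fixed number of knots. In their Section 3.4.1 they conjectured consistency as the number of knots $k$ increases, pointing to Barron, Schervish, and Wasserman (1999). Their discussion of approximation error suggests growth such as $k=n^{\delta}$.

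We show that for equally spaced knots, polynomial growth is exactly where the posterior fails. Under Assumptions 1 and 2 of Section 2, with their inverse gamma prior, the posterior of $m$ is consistent if and only if $k=n^{o(1)}$. The threshold does not depend on the spline degree, the Hölder exponent, or the size of the measurement error. We also give a change of prior that restores consistency, and we prove inconsistency results for binary responses and for misspecified regression errors.

Zhou, Pati, Wang, Yang, and Carroll (2019) obtained contraction rates for Gaussian process priors, with a known regression error variance and a normal measurement error whose variance decreases with $n$. Bach and Klein (2022) obtained rates for Bayesian penalized splines with $X$ observed. Knapik, van der Vaart, and van Zanten (2013) studied the effect of prior scaling in a linear, severely ill-posed problem. Sensitivity to inverse gamma priors is well known (Gelman 2006; Jullion and Lambert 2007), as is the possibility of Bayesian inconsistency (Diaconis and Freedman 1986). We know of no earlier consistency or inconsistency theorem for these spline priors with a growing number of knots and normal errors of fixed, unknown variances.

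### 1.2 Outline

Section 2 states the model and the theorems. Section 3 gives three lemmas that explain the threshold. Section 4 summarizes the results and their limits. All proofs are in the Appendix.

## 2. MODEL AND CONSISTENCY

### 2.1 Introduction

We observe $n$ iid copies of $(Y,W,S)$. The structural model of Carroll et al. (2004) is

$$Y=m(X)+\epsilon, \tag{1}$$

$$W=X+U, \tag{2}$$

$$S=\alpha_0+\alpha_1X+\nu, \tag{3}$$

where $X\sim N(\mu,\sigma_x^2)$, $\epsilon\sim N(0,v)$, $U\sim N(0,\sigma_u^2)$, and $\nu\sim N(0,\sigma_\nu^2)$ are independent. Put $\psi=(\mu,\sigma_x^2,\alpha_0,\alpha_1,\sigma_u^2,\sigma_\nu^2)$ and $\theta=(m,v,\psi)$. Let $P_\theta$ and $f_\theta$ be the law and density of $(Y,W,S)$. A star denotes a true value.

*Assumption 1.* The model holds with positive variances, $\alpha_{1*}\ne0$, and nonconstant $m_*$. For some $b$, the function $m_*(x)-bx$ is bounded. For some $\gamma\in(0,1]$, $|m_*(x)-m_*(x')|\le C|x-x'|^\gamma$ whenever $|x-x'|\le1$.

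The regression function is modeled by a spline of fixed degree $p\ge1$,

$$m(x)=\sum_{i=0}^p\beta_{1i}x^i+\sum_{j=1}^k\beta_{2j}(x-t_j)_+^p,\qquad t_j=-a+jh,\quad h=\frac{2a}{k+1}. \tag{4}$$

*Assumption 2.* The sequences $a$ and $k$ are deterministic, $k\le n$, and $h\to0$. The ratio $a/(2\log n)^{1/2}$ has a finite limit exceeding $\sigma_{x*}$. The prior $\Pi$ has three independent parts:

- $\boldsymbol\beta_1\sim N(\mathbf 0,\sigma_\beta^2\mathbf I)$, with $\sigma_\beta>0$ fixed.
- $\boldsymbol\beta_2\mid\sigma\sim N(\mathbf 0,\sigma^2\mathbf I)$, and $\sigma^2$ has density proportional to $x^{-a_\sigma-1}e^{-\omega/x}$. Here $a_\sigma>0$ is fixed, and $\omega=\omega_n$ satisfies $ch\le\omega\le C$ for positive constants $c$ and $C$.
- $(v,\psi)$ has a fixed density that is positive and continuous near $(v_*,\psi_*)$.

The condition on $a$ makes the knots cover all of the $X_i$ with probability tending to 1. Carroll et al. (2004, sec. A.6) used such a prior with $\omega$ fixed. The quantity that governs our results is the *prior roughness*

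$$R=\omega/h. \tag{5}$$

We say that the posterior *concentrates* on a sequence of sets if their posterior probability tends to 1 in $P_*$-probability. Throughout, $I$ is a fixed bounded interval of length $|I|>0$. The posterior is *consistent* if, for every $\eta>0$, it concentrates on

$$\Big\{\theta:\int_I(m-m_*)^2+|v-v_*|+|\psi-\psi_*|\le\eta\Big\}.$$

### 2.2 Main Consistency Results

**Theorem 1.** Suppose that Assumptions 1 and 2 hold.

(a) If $\log R/\log n\to0$, then the posterior is consistent.

(b) If $R\ge n^\delta$ for some $\delta>0$ and all large $n$, then there is $c>0$ such that the posterior concentrates on

$$\Big\{\theta:\int_I(m-m_*)^2\ge c\ \text{ and }\ v\le v_*-c\Big\}.$$

Both parts hold along subsequences. Hence the posterior is consistent if and only if $\log R/\log n\to0$.

**Corollary 1.** Suppose that Assumptions 1 and 2 hold.

(a) If $\omega$ is fixed, then the posterior is consistent if and only if $\log k/\log n\to0$.

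(b) If $\omega$ is proportional to $h$, then the posterior is consistent for every permitted $k$. The same is true if the inverse gamma prior is replaced by a fixed prior under which $\sigma$ has a density bounded away from 0 near the origin, such as a half-Cauchy prior.

The next result describes the posterior on both sides of the threshold. Let $d(P,Q)$ be the supremum of $|\int g\,d(P-Q)|$ over functions $g$ that are bounded by 1 and have Lipschitz constant at most 1. Let $\mathcal L(m)$ be the law of $m(x)-m_*(x)$ when $x$ is uniform on $I$.

**Theorem 2.** Under Assumptions 1 and 2, for every $\eta>0$ the posterior concentrates on

$$\big\{\theta:\ d(P_\theta,P_*)+|\psi-\psi_*|+d\big[\mathcal L(m),\,N\{0,(v_*-v)_+\}\big]\le\eta\big\}.$$

We make three comments.

1. Theorem 1(b) covers a linear $m_*$, which belongs to the spline space for every $k$. The failure therefore is not due to approximation error.
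2. The law of the data and the measurement error variance are always learned. In the inconsistent case, the sampled curves oscillate about the truth with a normal histogram, whose variance is subtracted from $v$.
3. In that case, a 95% credible set for $m$ eventually contains curves at a fixed distance from $m_*$. It cannot both shrink to a point and contain the truth.

### 2.3 Binary Responses

Replace (1), in both the truth and the fitted model, by

$$\Pr(Y=1\mid X,U,\nu)=\Phi\{m(X)\}, \tag{6}$$

where $\Phi$ is the standard normal distribution function. Carroll et al. (2004) used this model for their arsenic data.

**Theorem 3.** Assume (2), (3), and (6), with positive true variances and $m_*$ bounded and measurable. Let Assumption 2 hold with $v$ omitted. There is $K_0$, depending only on $p$, such that if $R\ge(\log n)^{K_0}$, then for all $y>0$ and $\kappa\in(0,1)$ the posterior concentrates on curves with $|m|>y$ on at least a fraction $1-\kappa$ of $I$.

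Thus, with $\omega$ fixed and $k$ growing faster than every power of $\log n$, a sampled risk function is close to 0 or 1 on nearly all of $I$.

### 2.4 More General Regression Errors

When $X$ is observed, a normal working likelihood can give a consistent posterior under nonnormal errors (Kleijn and van der Vaart 2006). Measurement error destroys this robustness.

*Assumption 3.* Equations (2) and (3) hold with normal $X$, $U$, and $\nu$ of positive variances, and $\alpha_{1*}\neq0$. The response is sub-Gaussian and equals $m_*(X)+\epsilon_1+\epsilon_2$. Here $m_*(X)$ is nondegenerate, $E(\epsilon_1\mid X)=0$, $\epsilon_2\sim N(0,v_*)$ with $v_*>0$, and $(X,\epsilon_1)$, $\epsilon_2$, $U$, and $\nu$ are independent. The error $\epsilon_1+\epsilon_2$ is either nonnormal or dependent on $X$.

Examples include nonnormal finite mixtures of normal distributions. They also include normal errors with a nonconstant variance function bounded away from 0 and infinity.

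**Theorem 4.** Let the data satisfy Assumption 3, and fit the normal model (1)–(3). Give $(v,\psi)$ the prior of Assumption 2. Independently, give $m$ any sequence of priors such that

$$n^{-1}\log\Pi\Big\{\sup_{|x|\le1/\eta}|m(x)-g(x)|\le\eta\Big\}\to0 \tag{7}$$

for every $\eta>0$ and every smooth, compactly supported $g$. Then for every measurable function $m_0$, including $m_*$, there is $c>0$ such that the posterior concentrates on $E_*\min\{|m(X)-m_0(X)|,1\}\ge c$.

Condition (7) holds for every fixed prior with full support under locally uniform convergence. It also holds under Assumption 2 if $R\le n^{1-\delta}$ for some $\delta>0$. Theorem 4 thus gives a theoretical reason for modeling the regression errors flexibly, as Sarkar, Mallick, and Carroll (2014) did.

## 3. OSCILLATION AND REGRESSION ERROR

Informally, a curve that oscillates about $m_*$ with a $N(0,\tau^2)$ histogram can replace an amount $\tau^2$ of the error variance. To escape detection, it must reproduce the normal tails down to probabilities that are a negative power of $n$. This requires spikes of polynomially small width. When the prior is rough enough to supply them, it also prefers them. The following lemmas, stated under Assumptions 1 and 2, make this precise.

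### 3.1 What the Instrument Identifies

**Lemma 1.** Let $d(P_{\theta_n},P_*)\le\eta_n\to0$, where the $m_n$ are arbitrary measurable functions.

(a) Both $|\psi_n-\psi_*|$ and $d\{P_{(m_n,v_n,\psi_*)},P_*\}$ are $O(\eta_n)$.

(b) $\limsup v_n\le v_*$. Moreover, there is $c_0>0$, depending only on $\psi_*$, with the following property. If $v_n\to v_*-\tau^2$ and $|x_n|\le c_0\{\log(1/\eta_n)\}^{1/2}$, then the law of $(m_n-m_*)(x_n+x)$, with $x$ uniform on any fixed bounded interval, converges to $N(0,\tau^2)$.

Part (a) is a quantitative form, for normal errors, of Theorem 2 of Carroll et al. (2004).

### 3.2 When Oscillation Is Detectable

**Lemma 2.** For each $\eta>0$ there are constants $T_0$ and $A$ such that, for all large $\ell$, the following holds. If $m$ has Lipschitz constant at most $e^\ell$ on $[-T_0\ell^{1/2},T_0\ell^{1/2}]$ and $d(P_\theta,P_*)\le e^{-A\ell}$, then $v>v_*-\eta$.

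### 3.3 When Oscillation Is Undetectable

Put $r=\sigma^2/h$, and let $\Pi_r$ be the prior of $m$ given $r$. Define Hermite polynomials by

$$\sum_{j\ge0}H_j(y;s)\,t^j/(j!)^{1/2}=\exp(ty-st^2/2).$$

The polynomials $H_j=H_j(\cdot\,;1)$ are orthonormal under $N(0,1)$. Let $K=9+4/\gamma$. Given $N$, $B$, and $s\in\{0,1\}$, put $a'=\min(a-1,\log N)$. Call a function $e$ *balanced* if $|e|\le B(\log N)^{1/2}$ on $[-a',a']$ and

$$\Big|\int_JH_j\{e(x);s\}\,dx\Big|\le N^{-K} \tag{8}$$

for all intervals $J\subset[-a',a']$ and $1\le j\le\log N$. For $s=0$, a sufficiently small function is balanced. For $s=1$, a balanced function has an approximately standard normal histogram.

**Lemma 3.** Let $K_1=(2p+2)K+3$, and let $N=N_n\to\infty$ with $h\le N^{-K_1}$. Fix $A$, $B$, and $s$. For each sufficiently small $\tau>0$, with $v_\tau=v_*-(1+s)\tau^2$,

$$
\begin{aligned}
&\Pi_r\big\{\|f_{(m,v_\tau,\psi_*)}-f_*\|_1\le N^{-A}+2P_*(|X|>a-1)\big\}\\
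&\qquad\ge\{\Pi_r(m/\tau\text{ is balanced})\}^2\exp\{-N^{K_1}(1+a/r)\}
\end{aligned}
$$

for all large $n$ and all $r>0$.

The essential feature is that the cost exponent $K_1$ does not depend on the accuracy exponent $A$. The proof draws on three known devices:

- representing a distribution by a function of a latent variable (Young 1969; Kundu and Dunson 2014);
- moment matching for normal mixtures (Ghosal and van der Vaart 2001);
- solving moment equations by a topological argument, as for spherical designs (Bondarenko, Radchenko, and Viazovska 2013).

## 4. SUMMARY

Under Assumptions 1 and 2, the Bayesian P-spline is consistent exactly when its prior roughness grows more slowly than every power of $n$. Scaling the smoothing variance by the knot spacing secures this condition. It does not protect against the misspecified errors of Assumption 3.

Our theorems concern the posterior distribution. They do not decide whether averaging the oscillations leaves the posterior mean consistent. We give no contraction rate, and the constant in Theorem 1(b) may be small. Theorems 1–3 do not cover knots at sample quantiles, the default of Carroll et al. (2004). Such knots are sparse in the tails, and their threshold may differ.

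## APPENDIX: PROOFS AND TECHNICAL DETAILS

### A.1 Preliminaries

Positive constants $c$ and $C$ may change from line to line, $n$ is large, and $Z$ is standard normal. All arguments apply along subsequences. By Assumption 2, $P_*(|X|>a-2)=o(n^{-1-c_*})$ for some $c_*\in(0,1)$.

Let $V$ be a small closed ball about $(v_*,\psi_*)$, and define

$$\mathcal G(\eta)=\{\theta:(v,\psi)\in V,\ \|f_\theta-f_*\|_1\le\eta\}.$$

Comparing the joint laws of $(X,Y,W,S)$ gives, on $V$,

$$\|f_\theta-f_{(\tilde m,\tilde v,\psi_*)}\|_1\le C\big[|\psi-\psi_*|+|v-\tilde v|+E_*\min\{|m(X)-\tilde m(X)|,1\}\big]. \tag{A.1}$$

Hence, for a fixed interior point $(\tilde v,\psi_*)$ of $V$ and small $\eta$,

$$\Pi\{\mathcal G(2\eta)\}\ge c\eta^7\,\Pi\{\|f_{(m,\tilde v,\psi_*)}-f_*\|_1\le\eta\}. \tag{A.2}$$

These bounds and the next lemma also hold in the settings of Theorems 3 and 4. The lemma follows Schwartz (1965), and its use for lower bounds follows Castillo (2008).

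**Lemma A.1.** Suppose that $D_n\to\infty$, $D_n=o(n)$, $\eta_n\to0$, $n\eta_n\log(1/\eta_n)=o(D_n)$, and $\Pi\{\mathcal G(\eta_n)\}\ge e^{-D_n}$. Then sets of prior probability $O(e^{-3D_n})$ have vanishing posterior probability, and the posterior concentrates on

$$d(P_\theta,P_*)\le t_n:=\max\{5(D_n/n)^{1/2},n^{-1/4}\}.$$

*Proof.* Let $\theta\in\mathcal G(\eta)$ with $\eta$ small. The normal mixture $f_\theta$ gives mass at least $c$ to a fixed ball, so its mixing distribution gives mass at least $c/2$ to a larger fixed ball. Thus $f_\theta(z)\ge\exp\{-C(1+|z|^2)\}$. In the binary case this argument applies to each value of $Y$.

Where $f_\theta\ge f_*/2$, we have $|\log(f_*/f_\theta)|\le2|f_\theta-f_*|/f_*$. The remaining set has $P_*$-probability at most $2\eta$, and on it $0\le\log(f_*/f_\theta)\le C(1+|z|^2)$. Because $P_*$ is sub-Gaussian, $E_*|\log(f_*/f_\theta)|\le C\eta\log(1/\eta)$. By Jensen's and Markov's inequalities, the integrated likelihood ratio exceeds $e^{-2D_n}$ with probability tending to 1. Fubini's theorem gives the first claim.

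The empirical distribution $\hat P$ of a sub-Gaussian law on $\mathbb R^3$ satisfies $Ed(\hat P,P_*)=O(n^{-1/3})$ (Fournier and Guillin 2015, thm. 1). So the test that rejects when $d(\hat P,P_*)>t_n/2$ has vanishing size. If $d(P_\theta,P_*)>t_n$, then Hoeffding's inequality for a single test function bounds its type II error by $\exp(-nt_n^2/8)\le e^{-3D_n}$. Fubini's theorem gives the second claim. ∎

Because $R/r$ has a fixed gamma distribution,

$$\Pi(r\le t)\le Ce^{-R/(2t)},\qquad \Pi(t\le r\le2t)\ge ce^{-R/t}\ \text{ if } t\le R. \tag{A.3}$$

Let $m_2$ be the second sum in (4). Summation by parts bounds $|m_2|+|m_2'|$ on $[-a,a]$ by $Ca^p\max_j|\sum_{i\le j}\beta_{2i}|$. Lévy's maximal inequality then gives

$$\Pi_r\Big\{\sup_{[-a,a]}(|m_2|+|m_2'|)>xa^{p+1/2}r^{1/2}\Big\}\le Ce^{-cx^2}. \tag{A.4}$$

**Lemma A.2.** Fix a measurable function $g$, an interval $J\subset[-a/2,a/2]$, $y>0$, and $\kappa\in(0,1)$. Let $\mathcal T$ be the event that $|m-g|\le y$ on at least a fraction $\kappa$ of $J$. Let $M$ be an integer such that $\Delta=|J|/M\in[4h,1]$. If $r\Delta^{2p+1}\ge C_\kappa y^2$, where $C_\kappa$ depends only on $\kappa$ and $p$, then $\Pi_r(\mathcal T)\le e^{-M}$.

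*Proof.* For $w\in[0,\Delta)$, let $x_i=\inf J+w+(i-1)\Delta$, $i=1,\dots,M$. The knots in $[x_i-\Delta,x_i-\Delta/2]$ do not affect $m(x_1),\dots,m(x_{i-1})$. They contribute to $m(x_i)$ an independent normal variable with variance at least $r\Delta^{2p+1}/4^{p+1}$. For large $C_\kappa$, the conditional probability that $|m(x_i)-g(x_i)|\le y$ is therefore at most $e^{-2/\kappa}$.

The number $N_w$ of such indices satisfies $E\exp(2N_w/\kappa)\le2^M$. By Jensen's inequality, so does its average over $w$. On $\mathcal T$ this average is at least $\kappa M$, so $\Pi_r(\mathcal T)\le2^Me^{-2M}\le e^{-M}$. ∎

Put $M_0=(R|J|^{2p+1}/y^2)^{1/(2p+2)}$ and $M=\lceil M_0\rceil$. If $M_0\ge1$ and $|J|/M\in[4h,1]$, then Lemma A.2 and (A.3) give

$$\Pi(\mathcal T)\le C\exp(-cM_0), \tag{A.5}$$

with constants that do not depend on $y$.

We also need a smoothing operator. Extend the grid $t_j$ to all integers $j$. Let $B_j$ be the B-splines of degree $p$, supported on $[t_j,t_{j+p+1}]$ and summing to 1. If $c_j=0$ for $j\le0$, then on $[-a,a]$ the spline $\sum c_jB_j$ has

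$$\boldsymbol\beta_1=\mathbf 0,\qquad\beta_{2j}=\nabla^{p+1}c_j/(p!\,h^p), \tag{A.6}$$

where $\nabla$ is the backward difference.

Suppose that $(2p+2)h\le\rho<1/2$ and that $F$ vanishes outside $[-a+1/2,a-1/2]$. Convolve $F$ with a fixed smooth probability density rescaled to have support $[-\rho/2,\rho/2]$. Let $c_j$ be the value of the convolution at $t_j$, and put $\mathcal SF=\sum c_jB_j$. Then $\mathcal SF(x)$ is an average of $F$ over $[x-\rho,x+\rho]$, and $\|\mathcal SF\|_\infty\le C\rho^{-1}\|F\|_1$. By (A.6), the coefficients of $\mathcal SF$ satisfy

$$|\boldsymbol\beta_2|^2/(rh)\le Ca\rho^{-2p-2}\|F\|_\infty^2/r. \tag{A.7}$$

Now let $\mathcal F$ be a finite set of such functions, and let $\mathcal E$ and $\mathcal M$ be sets of splines. Suppose that for each $m\in\mathcal E$ there is $F\in\mathcal F$ with $m+\mathcal SF\in\mathcal M$. Then

$$\Pi_r(\mathcal M)\ge\{\Pi_r(\mathcal E)/\#\mathcal F\}^2\exp\Big(-Ca\rho^{-2p-2}\max_{\mathcal F}\|F\|_\infty^2/r\Big). \tag{A.8}$$

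Indeed, some $F$ has $\Pi_r(\mathcal M-\mathcal SF)\ge\Pi_r(\mathcal E)/\#\mathcal F$. The likelihood ratio for this normal shift has second moment equal to the exponential of the left side of (A.7). The Cauchy–Schwarz inequality gives (A.8).

### A.2 Proof of Lemma 1

(a) The characteristic functions of $P_{\theta_n}$ and $P_*$ differ by $O(\eta_n)$ uniformly on compact sets. Because $(W,S)$ is normal, its mean and covariance matrix are within $O(\eta_n)$ of their true values. Also, $\alpha_1$ has the sign of $\operatorname{cov}(W,S)$, and

$$|\operatorname{cov}(W,S)|/\operatorname{var}(W)\le|\alpha_1|\le\operatorname{var}(S)/|\operatorname{cov}(W,S)|.$$

So $\alpha_{1n}$ eventually lies in a compact interval that contains $\alpha_{1*}$ but not 0.

Because $X$ and $Y$ are dependent, there is $t$ such that the entire function $\chi(s)=E_*e^{isX+itY}/E_*e^{isX}$ is nonconstant. For every parameter value,

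$$Ee^{isS+itY}/Ee^{isS}=Ee^{i\alpha_1sW+itY}/Ee^{i\alpha_1sW}.$$

Applying this identity under $\theta_n$ gives

$$\sup_{-1\le s\le1}|\chi(\alpha_{1n}s)-\chi(\alpha_{1*}s)|=O(\eta_n).$$

As a function of $\alpha_{1n}$ on the compact interval, the supremum is continuous. It vanishes only at $\alpha_{1*}$, as the first nonconstant Taylor term of $\chi$ shows. It grows at least linearly near $\alpha_{1*}$, because $s\chi'(\alpha_{1*}s)\ne0$ for some $s\in[-1,1]$. Hence $\alpha_{1n}-\alpha_{1*}=O(\eta_n)$.

The other coordinates of $\psi$ are smooth functions of $\alpha_1$ and the moments of $(W,S)$. Replacing $\psi_n$ by $\psi_*$ changes the law of $(X,W,S)$ by $O(\eta_n)$ in total variation and leaves the conditional law of $Y$ unchanged. This proves (a). Concerning the true response, we have used only that $X$ and $Y$ are dependent and that $(X,Y)$ is independent of $(U,\nu)$.

(b) By (a), we may take $\psi_n=\psi_*$. Fix $t$, and put

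$$g_n(x)=e^{itm_n(x)-v_nt^2/2}-e^{itm_*(x)-v_*t^2/2}.$$

Let $\phi$ be the standard normal density. The expectations of $e^{itY}\phi(W-w)$ under the two laws differ by $O(\eta_n)$, uniformly in $w$. This difference equals the density of $W+Z$ at $w$ times $E\{g_n(X)\mid W+Z=w\}$. Consequently, for a fixed normal density $\phi_0$ and some $c_0>0$, the convolution $g_n*\phi_0$ is $O(\eta_n^{1/2})$ on $|x|\le2c_0\{\log(1/\eta_n)\}^{1/2}$.

The translates of $\phi_0$ span a dense subspace of $L^1$, by Wiener's theorem, and $|g_n|\le2$. Thus $\int g_n(x_n+x)g(x)\,dx\to0$ uniformly over $g$ in any compact subset of $L^1$. For a bounded interval $J$, the functions $1_J(x)e^{-itm_*(x_n+x)}$ form a relatively compact set, by Hölder continuity. Therefore

$$e^{-v_nt^2/2}\,|J|^{-1}\int_Je^{it(m_n-m_*)(x_n+x)}\,dx\to e^{-v_*t^2/2}.$$

Both claims follow. ∎

### A.3 Proof of Lemma 2

We choose $T$, then $T_0$, then $A$. Suppose that the conclusion fails along a sequence with $\ell\to\infty$. By Lemma 1(a), we may take $\psi=\psi_*$, at the cost of a constant factor in the distance.

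Add independent standard normal errors to $Y$ and $W$, and let $g$ and $g_*$ be the resulting bivariate densities. Then $\sup|g-g_*|=O(e^{-A\ell})$. Define

$$\Lambda=\operatorname{diag}(v+1,\sigma_u^2+1),\qquad\Lambda_*=\operatorname{diag}(v_*+1,\sigma_u^2+1),\qquad\Sigma=\Lambda_*+\sigma_x^2(b,1)^T(b,1).$$

Put $q(x)=\{m(x),x\}^T$, $Q(z)=z^T\Sigma^{-1}z/2$, and

$$G(z,x)=\{z-q(x)\}^T\Lambda^{-1}\{z-q(x)\}/2+(x-\mu)^2/(2\sigma_x^2).$$

Then $g(z)$ is within constant factors of $\int e^{-G(z,x)}dx$. Because $m_*(x)-bx$ is bounded, completing the square gives $\log g_*(z)=-Q(z)+O(1+|z|)$. If $A$ is large relative to $T_0$, then

$$\log g(z)=-Q(z)+o(\ell)\qquad\text{uniformly for }|z|\le T_0\ell^{1/2}. \tag{A.9}$$

Let $\xi=T\ell^{1/2}(1,-b)^T$ and $z_0=\Sigma\xi=\Lambda_*\xi$. Because

$$\int e^{-G(z_0,x)}dx\le C\ell^{1/2}\exp\{-(1-1/\ell)\inf_xG(z_0,x)\},$$

there is $x_0$ with $G(z_0,x_0)\le Q(z_0)+\ell$. In particular, $|z_0|+|q(x_0)|\le CT\ell^{1/2}$. Take $T_0$ to be a sufficiently large multiple of $T$.

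On $[x_0,x_0+e^{-\ell}]$ we have $|q(x)-q(x_0)|\le2$. Integrating over this interval and using (A.9) gives

$$F(z):=G(z,x_0)-Q(z)\ge-2\ell\qquad\text{for }|z|\le T_0\ell^{1/2}.$$

The function $F$ is quadratic with bounded Hessian, and $F(z_0)\le\ell$. Moving a distance $\ell^{1/2}$ from $z_0$ against the gradient shows that the gradient at $z_0$ has norm at most $C\ell^{1/2}$. Here and in the rest of the proof, $C$ does not depend on $T$. This gradient equals $\Lambda^{-1}\{(\Lambda_*-\Lambda)\xi-q(x_0)\}$, so

$$|x_0|\le C\ell^{1/2},\qquad|m(x_0)-T\ell^{1/2}(v_*-v)|\le C\ell^{1/2}.$$

Finally, $F\{q(x_0)\}\ge-2\ell$ gives $Q\{q(x_0)\}\le2\ell+(x_0-\mu)^2/(2\sigma_x^2)\le C\ell$. Hence $|m(x_0)|\le C\ell^{1/2}$, and so $T\eta\le C$. This is a contradiction for large $T$. ∎

### A.4 Proof of Lemma 3

Let $e$ be a balanced spline. We construct a correction to $\tau e$ that matches moments exactly, and then we discretize the correction.

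*Hermite bounds.* Cauchy's estimate on $|t|=j^{1/2}$ gives, for complex $y$ and $0\le s'\le2$,

$$|H_j(y;s')|\le\exp(|y|j^{1/2}+j). \tag{A.10}$$

Let $L=\lfloor c_B\log N\rfloor$. Choose $c_B<1$, depending only on $B$, so small that $2^L\le N^{1/4}$ and so that these polynomials and their first derivatives are bounded by $N^{1/4}$ for $j\le L$ and $|y|\le(B+3)(\log N)^{1/2}$.

Let $z_0,\dots,z_L$ and $w_0,\dots,w_L$ be the Gauss quadrature nodes and weights for $N(0,1)$. The weights are positive, the rule is exact to degree $2L+1$, and $|z_l|\le2L^{1/2}$. Let $P_0,\dots,P_L$ be the orthonormal Legendre polynomials on $[0,1]$. They satisfy $|P_i|\le CL^{1/2}$ and $|P_i'|\le CL^{5/2}$.

*A family of step functions.* Divide $[-a',a']$ into blocks of common length $\Delta\in[N^{-4/\gamma}/2,N^{-4/\gamma}]$. On a block with left endpoint $x_0$, write $t=(x-x_0)/\Delta$. Assign to the block parameters $u_{ij}\in[-N^{-2},N^{-2}]$, for $0\le i\le L$ and $1\le j\le L$, and put

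$$\pi_l(t)=w_l\Big\{1+\sum_{i,j}u_{ij}P_i(t)H_j(z_l)\Big\}.$$

These numbers are positive, sum to 1, and satisfy $\sum_l\pi_l(t)H_j(z_l)=\sum_iu_{ij}P_i(t)$.

Divide each block into $\lceil N^4\rceil$ equal cells. In a cell starting at $t$, let $\zeta_u$ take the values $z_0,\dots,z_L$ on consecutive subintervals with relative lengths $\pi_0(t),\dots,\pi_L(t)$. Here $u$ collects the parameters of all blocks. A Riemann sum estimate gives, on each block,

$$\int_0^1P_i(t)H_j(\zeta_u)\,dt=u_{ij}+O(N^{-3}). \tag{A.11}$$

With $\rho=N^{-K}$, define

$$F_u=m_*1_{\{|x|\le a'+1/2\}}+\tau\zeta_u1_{\{|x|\le a'\}},\qquad m_u=\tau e+\mathcal SF_u.$$

*Exact matching.* On a block, put $y_u=\{m_u-m_*(x_0)\}/\tau$ and $y_*=\{m_*-m_*(x_0)\}/\tau$, and define

$$\Psi_{ij}(u)=\int_0^1P_i(t)\{H_j(y_u;1+s)-H_j(y_*;0)\}\,dt.$$

For fixed $\tau$, Hölder continuity gives $y_*=O(N^{-4})$. Also, $|y_u|\le(B+3)(\log N)^{1/2}$. Except within $\rho$ of the endpoints of the subintervals, $y_u=e+\zeta_u+O(N^{-4})$. The exceptional set occupies a fraction $O(LN^4\rho/\Delta)=O(LN^{-5})$ of the block. The generating function gives

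$$H_j(e+\zeta_u;1+s)=H_j(\zeta_u)+\sum_{l=1}^j\binom jl^{1/2}H_{j-l}(\zeta_u)H_l(e;s).$$

The function $\zeta_u$ is constant on each of the $O(LN^4)$ subintervals of the block. On each of them, integration by parts and (8) bound $|\int P_iH_l(e;s)\,dt|$ by $CL^{5/2}N^{-K}/\Delta=O(L^{5/2}N^{-9})$.

Together with (A.11), these estimates give $\Psi_{ij}(u)=u_{ij}+O(N^{-3})$, uniformly in $u$, $e$, and the block. The continuous map $u\mapsto u-\Psi(u)$ therefore takes the parameter cube into itself. By Brouwer's theorem, $\Psi(u)=0$ for some $u$. Because $EH_j\{y+(1+s)^{1/2}Z;1+s\}=H_j(y;0)$, this $u$ satisfies, on every block,

$$\int g\{x,m_u(x)\}\,dx=\int Eg\{x,m_*(x)+\tau(1+s)^{1/2}Z\}\,dx \tag{A.12}$$

for all polynomials $g$ of degree at most $L$.

*The density error.* Let $\mathcal K(z;x,y)$ be the density of $X$ at $x$ times the conditional density of the observation at $z$ given $X=x$. Here the regression value is $y$, and the other parameters are $(v_\tau,\psi_*)$. Then

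$$f_{(m_u,v_\tau,\psi_*)}(z)=\int\mathcal K\{z;x,m_u(x)\}\,dx,\qquad f_*(z)=\int E\mathcal K\{z;x,m_*(x)+\tau(1+s)^{1/2}Z\}\,dx.$$

Take $\tau$ small enough that $v_\tau\ge v_*/2$. Because $\mathcal K$ is a product of normal densities, for complex $x$ and $y$,

$$\int|\mathcal K(z;x,y)|\,dz\le C\exp\big[C\{(\operatorname{Im}x)^2+(\operatorname{Im}y)^2\}\big].$$

Apply Cauchy's estimate along complex lines, with radius $L^{1/2}$. It shows that the Taylor polynomial of degree $L-1$ in $(x,y)$ has $L^1(dz)$ error at most $(C\delta/L^{1/2})^L$ at distance $\delta$ from its center.

On each block, expand about $\{x_0,m_*(x_0)\}$. The polynomial terms cancel by (A.12). In both integrals $E\delta^L\le(C_B\tau L^{1/2})^L$, with $C_B$ independent of $\tau$. Hence, with a new $C_B$,

$$\|f_{(m_u,v_\tau,\psi_*)}-f_*\|_1\le4a'(C_B\tau)^L+2P_*(|X|>a').$$

For small $\tau$ and large $N$, this is at most $N^{-A}/2+2P_*(|X|>a-1)$.

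*Discretization.* Round each coordinate of $u$ toward 0 to a multiple of $N^{-A-K-3}$. This changes $F_u$ by at most $N^{-A-K-2}$ in $L^1$, and so changes $m_u$ by $O(N^{-A-2})$ uniformly. By (A.1), the density error increases by less than $N^{-A}/2$.

There are at most $N^{4/\gamma+1}$ coordinates, and hence at most $\exp(N^{4/\gamma+2})$ rounded functions $F_u$. They do not depend on $e$, and each is bounded by $N$. Inequality (A.8) completes the proof. ∎

### A.5 Proof of Theorem 1(a)

*Prior mass.* Use Lemma 3 with $s=0$ and $B=1$. Let $r_0=N^{-2K-4}a^{-2p-1}$ and $r\in[r_0,2r_0]$. By (A.4), $|m_2|\le CN^{-K-2}$ on $[-a,a]$ with probability at least $1/2$. Independently, the polynomial part obeys the same bound on $[-a',a']$ with probability at least $N^{-C}$. When both events occur, $m/\tau$ is balanced.

Lemma 3, (A.2), and (A.3) give a constant $K_2\ge K_1$, depending only on $\gamma$ and $p$, with the following property. For every fixed $A$, if $N\to\infty$ and $h\le N^{-K_2}$, then

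$$\Pi\{\mathcal G(N^{-A}+n^{-1-c_*})\}\ge\exp(-RN^{K_2}a^{2p+2}). \tag{A.13}$$

Fix $\eta>0$, and take $T_0$ and $A\ge4$ from Lemma 2, which remains true if $A$ is increased. We show that the posterior concentrates on parameters that satisfy the hypotheses of that lemma for some $\ell\to\infty$. By passing to subsequences, we need consider only two cases.

*Case 1: $\log(1/h)=o(\log n)$.* Take $N=h^{-1/K_2}$ in (A.13), whose right side is then $\exp(-n^{o(1)})$. For every fixed $A'$, Lemma A.1 with $D_n=nh^{2A'+1}$ and $\eta_n=h^{2A'+2}$ shows that the posterior concentrates on $d(P_\theta,P_*)\le h^{A'}$.

Put $\ell=2\log(1/h)$, and replace $\psi$ by $\psi_*$ using Lemma 1(a). Consider a grid interval that meets $[-T_0\ell^{1/2},T_0\ell^{1/2}]$. If $|m|>\ell$ on half of it, then $P_\theta(|Y|>\ell)\ge h^{C}$, where $C$ depends on $T_0$ but not on $A'$. But $P_*(|Y|>\ell-1)\le e^{-c\ell^2}$, so this is impossible when $A'>C$.

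Thus $|m|\le\ell$ on half of each such interval. The Remez and Markov inequalities for polynomials of degree $p$ give $|m'|\le C\ell/h\le e^\ell$ on the interval. Taking also $A'\ge2A$ gives both hypotheses of Lemma 2.

*Case 2: $h\le n^{-\delta}$ for some $\delta>0$.* Fix a small $\vartheta<\min(\delta,1/3)$, and take $N=n^{\vartheta/(2K_2)}$. By (A.13), Lemma A.1 applies with $D_n=n^\vartheta$ and $\eta_n=2n^{-1-c_*}$. The posterior concentrates on $d(P_\theta,P_*)\le n^{-1/4}$. By Lemma 1(b), such parameters eventually have $|m-m_*|\le v_*^{1/2}$ on at least half of $[0,1]$.

Lemma A.2 with $M=\lceil3n^\vartheta\rceil$, followed by Lemma A.1, shows that the posterior concentrates on $r\le Cn^{(2p+1)\vartheta}$. For these $r$, (A.4) and the normal tails of $\boldsymbol\beta_1$ give

$$\Pi_r\Big\{\sup_{[-a,a]}|m'|>n^{(p+2)\vartheta}\Big\}\le C\exp(-cn^{2\vartheta}).$$

This event also has vanishing posterior probability, by Lemma A.1. Put $\ell=(p+2)\vartheta\log n$. For small $\vartheta$ we have $T_0\ell^{1/2}\le a$ and $A\ell\le(\log n)/4$, so both hypotheses of Lemma 2 hold.

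*Conclusion.* In both cases Lemma 2 gives $v>v_*-\eta$. The subset of $I$ where $|m|>y$ has measure at most

$$CP_\theta(|Y|>y)\le C(e^{-cy^2}+e^{-A\ell}).$$

The Lipschitz bound then gives $\sup_I|m|\le Ce^\ell$. Because $A\ge4$, it follows that $\int_Im^4\le C$.

Along any sequence of these parameters, Lemma 1 and uniform integrability give

$$\psi\to\psi_*,\qquad\limsup|v-v_*|\le\eta,\qquad\limsup\int_I(m-m_*)^2\le|I|\eta.$$

Because $\eta$ is arbitrary, the posterior is consistent. ∎

### A.6 Proof of Theorem 1(b)

Put $D=(Ra^{2p+1})^{1/(2p+2)}$. Then $n^{\delta/(2p+2)}\le D\le n^{1/3}$ and $h\le Cn^{-\delta}$. We first prove that

$$\Pi\{\mathcal G(n^{-1-c_*})\}\ge e^{-C_1D}. \tag{A.14}$$

Let $N=n^\vartheta$, where $\vartheta>0$ is small and depends only on $\delta$, $\gamma$, and $p$. Fix $\tau$ as in Lemma 3, with $s=1$, $A=2/\vartheta$, and $B=3\vartheta^{-1/2}$. Let $r\in[R/D,2R/D]$. Constants may now depend on $\tau$.

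*An auxiliary process.* Let $\xi_j$ be iid standard normal. For $\varrho=1-\lambda h\in[1/2,1)$, put $q_i=\binom{i+p}{p}\varrho^i$ and

$$c_j=p!\,h^p(rh)^{1/2}\sum_{i=0}^{j-1}q_i\xi_{j-i},\qquad j\ge1.$$

The variances of the $c_j$ increase to $(p!)^2h^{2p+1}r\sum q_i^2$. This limit is continuous in $\lambda$ and is of exact order $r\lambda^{-2p-1}$. Choose $\lambda$ so that it equals $\tau^2$. Then $\lambda$ is of exact order $D/a=(R/a)^{1/(2p+2)}$. With $\delta_1=\delta/(2p+3)$, we have $\lambda\ge n^{\delta_1}$ and $\lambda h\le n^{-\delta_1}$.

By (A.6), $\sum c_jB_j$ has coefficients $\boldsymbol\beta_2=(rh)^{1/2}\mathbf T\boldsymbol\xi$. Here $\mathbf T$ is the lower triangular Toeplitz matrix generated by $\{(1-z)/(1-\varrho z)\}^{p+1}$, and it has unit diagonal. On the unit circle, $|1-z|^2\le|1-\varrho z|^2/\varrho$. By Parseval's identity, each row of $\mathbf T$ has squared norm at most $\varrho^{-p-1}$. The Kullback–Leibler divergence of the law of these coefficients from $N(\mathbf 0,rh\mathbf I)$ is therefore

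$$\{\operatorname{tr}(\mathbf T\mathbf T^T)-k\}/2\le Ck\lambda h\le CD. \tag{A.15}$$

*The process is balanced.* Let $e=\tau^{-1}\sum c_jB_j$. Call a quantity negligible if it is smaller than every power of $n^{-1}$. We have $q_i\le n^Ce^{-\lambda hi/2}$ and $q_{i+l}\ge\varrho^lq_i$. Thus $\tau^2-\operatorname{var}(c_j)$ is negligible when $t_j\ge-a+1/2$, and $\operatorname{cov}(c_j,c_{j+l})\ge\varrho^l\operatorname{var}(c_j)$.

Each value $\tau e(x)$ is a convex combination of $p+1$ consecutive $c_j$. So for $|x|\le a-1$,

$$1-C\lambda h\le\operatorname{var}\{e(x)\}\le1.$$

The bound on $q_i$ also shows that $\operatorname{cov}\{e(x),e(x')\}$ is negligible when $|x-x'|\ge\lambda^{-1/2}$.

The generating function gives $|EH_j\{e(x)\}|\le C\lambda h$ for all $j\ge1$. Comparing normal densities gives $EH_j^2\{e(x)\}\le2$. For a bivariate normal pair, the correlation between functions of the two coordinates is at most the correlation of the coordinates in absolute value (Gebelein 1941). Hence $G_j(x)=\int_{-a'}^xH_j(e)$ satisfies

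$$EG_j^2(x)\le Ca^2n^{-\delta_1/2},\qquad|x|\le a'.$$

Because $\sup G_j^2\le2\int|G_jH_j(e)|$, it follows that $E\sup G_j^2\le Ca^2n^{-\delta_1/4}$.

Take $2K\vartheta<\delta_1/4$. With probability tending to 1, (8) then holds with $N^{-K}/2$ on the right. Because $k\le n$, also $\sup|e|\le\max|c_j|/\tau\le2(\log n)^{1/2}$ with probability tending to 1. By (A.10), $|H_j'(y)|\le n^5$ for $j\le\log n$ and $|y|\le3(\log n)^{1/2}$. So $e$ stays balanced when a polynomial part with $|\boldsymbol\beta_1|\le n^{-7}$ is added to $\tau e$. Such polynomial parts have prior probability at least $n^{-C}$.

For any laws $Q_1$ and $Q_2$ and any event $\mathcal E$,

$$Q_1(\mathcal E)\log\{1/Q_2(\mathcal E)\}\le\mathrm{KL}(Q_1\|Q_2)+\log2.$$

With (A.15), this gives $\Pi_r(m/\tau\text{ is balanced})\ge e^{-CD}$, uniformly for $r\in[R/D,2R/D]$. For small $\vartheta$ we have $h\le N^{-K_1}$ and $N^{K_1}(1+a/r)\le D$. Lemma 3, (A.2), and (A.3) now give (A.14).

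*Curves near the truth have too little mass.* By Lemma A.1, the posterior concentrates on $d(P_\theta,P_*)\le n^{-1/4}$ and neglects sets of prior probability at most $e^{-3C_1D}$.

Let $J=[-j_n,j_n]$ with $j_n=\lfloor c_1(\log n)^{1/2}\rfloor$. Choose $c_1\le c_0/2$ small enough that $J\subset[-a/2,a/2]$. For fixed $y$, (A.5) bounds the prior probability that $|m-m_*|\le y$ on at least half of $J$ by

$$C\exp\{-cDy^{-1/(p+1)}\}.$$

Choose $y$ so small that this is eventually less than $e^{-3C_1D}$. The posterior then concentrates on parameters for which $d(P_\theta,P_*)\le n^{-1/4}$ and $|m-m_*|>y$ on at least half of some unit interval in $J$.

Take any sequence of such parameters with $v\to v_*-\tau_1^2$, $\tau_1\geq 0$. Lemma 1(b), applied on these unit intervals, gives $\Pr(|\tau_1Z|\ge y)\ge1/2$. Hence $\tau_1\ge y$. Applied on $I$, the same lemma gives $\liminf\int_I(m-m_*)^2\ge|I|y^2$. The result follows with $c=\min(1,|I|)y^2/2$. ∎

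### A.7 Proofs of Corollary 1 and Theorem 2

If $\omega$ is fixed, then $\log R=\log k+O(\log\log n)$. If $\omega$ is proportional to $h$, then $R$ is constant. Both statements therefore follow from Theorem 1.

Section A.5 used the prior of $\sigma$ only to bound $\Pi(r_0\le r\le2r_0)$ from below. If $\sigma$ has a density bounded below near 0, this probability is at least $c(r_0h)^{1/2}$. Then (A.13) holds with $R$ replaced by 1, and the rest of that proof is unchanged.

For Theorem 2, every subsequence has a further subsequence covered by Section A.5 or Section A.6. In either case the posterior concentrates on sets where $d(P_\theta,P_*)\to0$. Lemma 1 gives the other two conclusions. ∎

### A.8 Proof of Theorem 3

Let $L=\lceil\log n\rceil$, $a'=\lfloor a-1\rfloor$, $\rho=L^{-10}$, and $T=R^{1/2}L^{p+1}$. For $K_0>10$, we have $h\le C/R=o(\rho)$. Take $r\in[R,2R]$, an event of fixed positive prior probability. By (A.4), the splines $e$ with $|e|\le T/2$ on $[-a,a]$ have $\Pi_r$-probability at least $1/2$. Fix such an $e$.

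Divide $[-a',a']$ into unit blocks, and use the Legendre polynomials $P_0,\dots,P_L$ on each. For $|u_i|\le L^{-2}$, the function $\pi_u=\Phi(m_*)+\sum_iu_iP_i$ takes values in $(0,1)$.

Divide each block into $L^6$ equal cells. Let $\zeta_u=1$ on an initial part of each cell, with length equal to the integral of $\pi_u$ over the cell. Let $\zeta_u=-1$ on the rest of the cell, and let $\zeta_u=0$ outside $[-a',a']$. Put $m_u=e+T\mathcal S\zeta_u$.

Outside a set of measure $O(L^{-4})$ in each block, $\Phi(m_u)$ is within $e^{-T^2/8}$ of the indicator of $\{\zeta_u=1\}$. Hence, on every block,

$$\int P_i\{\Phi(m_u)-\Phi(m_*)\}=u_i+O(L^{-7/2}).$$

By Brouwer's theorem, some $u$ makes all of these integrals vanish. The Taylor bound of Section A.4, now in $x$ alone, gives

$$\|f_{(m_u,\psi_*)}-f_*\|_1\le Ca(C/L^{1/2})^L+2P_*(|X|>a')=o(n^{-1-c_*}).$$

Rounding $u$ to multiples of $n^{-4}$ changes $m_u$ uniformly by $o(n^{-3})$, because $R\le Cn$. It leaves at most $\exp(L^3)$ choices of $u$. By (A.8) and (A.2),

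$$\Pi\{\mathcal G(n^{-1-c_*})\}\ge\exp(-L^{22p+23}).$$

On the other hand, (A.5) bounds the prior probability that $|m|\le y$ on at least a fraction $\kappa$ of $I$ by $C\exp\{-cR^{1/(2p+2)}\}$. Lemma A.1 completes the proof with $K_0=(2p+2)(22p+24)$. ∎

### A.9 Proof of Theorem 4

Put $M=m_*(X)+\epsilon_1$, and partition the line into short intervals. On each interval $J$, define $g$ by composing the quantile function of $M$ given $X\in J$ with the distribution function of $X$ given $X\in J$. As the partition is refined, $\{X,g(X)\}$ converges in law to $(X,M)$. Each such $g$ can be approximated in probability by smooth, compactly supported functions.

By Scheffé's theorem, $f_*$ is therefore an $L^1$ limit of densities $f_{(g,v_*,\psi_*)}$ with $g$ smooth and compactly supported. By (7) and (A.1), $\Pi\{\mathcal G(\eta)\}=e^{-o(n)}$ for each fixed $\eta$. Apply Lemma A.1 with $\eta_n\to0$ sufficiently slowly and $D_n=n\eta_n^{1/2}$. The posterior concentrates on sets where $d(P_\theta,P_*)\to0$.

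It remains to exclude a sequence with $d(P_{\theta_n},P_*)\to0$ and $m_n(X)\to m_0(X)$ in probability. The proof of Lemma 1(a) applies and gives $\psi_n\to\psi_*$. Tightness of $Y$ makes $v_n$ bounded, so we may assume that $v_n\to v\ge0$. Then the true law of $(Y,W)$ is that of $\{m_0(X)+v^{1/2}Z,X+U\}$.

Dividing by the characteristic function of $U$ shows that $(Y,X)$ has the law of $\{m_0(X)+v^{1/2}Z,X\}$. Thus $m_0=m_*$ almost everywhere, and the regression error is normal and independent of $X$. This contradicts Assumption 3. ∎

To verify (7) for the spline prior, take a small fixed $\rho$ and $\mathcal F=\{g\}$ in (A.8), with $r$ between $ca^{-2p-1}$ and $2ca^{-2p-1}$ for small $c$. By (A.3) and (A.4), the probability in (7) is at least $\exp(-CRa^{2p+2})$. This is $e^{-o(n)}$ when $R\le n^{1-\delta}$.

## REFERENCES

Bach, P., and Klein, N. (2022), "Posterior Concentration Rates for Bayesian Penalized Splines," arXiv:2109.04288.

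Barron, A., Schervish, M. J., and Wasserman, L. (1999), "The Consistency of Posterior Distributions in Nonparametric Problems," *The Annals of Statistics*, 27, 536–561.

Berry, S. M., Carroll, R. J., and Ruppert, D. (2002), "Bayesian Smoothing and Regression Splines for Measurement Error Problems," *Journal of the American Statistical Association*, 97, 160–169.

Bondarenko, A., Radchenko, D., and Viazovska, M. (2013), "Optimal Asymptotic Bounds for Spherical Designs," *Annals of Mathematics*, 178, 443–452.

Carroll, R. J., Ruppert, D., Crainiceanu, C. M., Tosteson, T. D., and Karagas, M. R. (2004), "Nonlinear and Nonparametric Regression and Instrumental Variables," *Journal of the American Statistical Association*, 99, 736–750.

Castillo, I. (2008), "Lower Bounds for Posterior Rates With Gaussian Process Priors," *Electronic Journal of Statistics*, 2, 1281–1299.

Diaconis, P., and Freedman, D. (1986), "On the Consistency of Bayes Estimates," *The Annals of Statistics*, 14, 1–26.

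Fournier, N., and Guillin, A. (2015), "On the Rate of Convergence in Wasserstein Distance of the Empirical Measure," *Probability Theory and Related Fields*, 162, 707–738.

Gebelein, H. (1941), "Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung," *Zeitschrift für Angewandte Mathematik und Mechanik*, 21, 364–379.

Gelman, A. (2006), "Prior Distributions for Variance Parameters in Hierarchical Models," *Bayesian Analysis*, 1, 515–534.

Ghosal, S., and van der Vaart, A. W. (2001), "Entropies and Rates of Convergence for Maximum Likelihood and Bayes Estimation for Mixtures of Normal Densities," *The Annals of Statistics*, 29, 1233–1263.

Jullion, A., and Lambert, P. (2007), "Robust Specification of the Roughness Penalty Prior Distribution in Spatially Adaptive Bayesian P-Splines Models," *Computational Statistics & Data Analysis*, 51, 2542–2558.

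Kleijn, B. J. K., and van der Vaart, A. W. (2006), "Misspecification in Infinite-Dimensional Bayesian Statistics," *The Annals of Statistics*, 34, 837–877.

Knapik, B. T., van der Vaart, A. W., and van Zanten, J. H. (2013), "Bayesian Recovery of the Initial Condition for the Heat Equation," *Communications in Statistics—Theory and Methods*, 42, 1294–1313.

Kundu, S., and Dunson, D. B. (2014), "Latent Factor Models for Density Estimation," *Biometrika*, 101, 641–654.

Sarkar, A., Mallick, B. K., and Carroll, R. J. (2014), "Bayesian Semiparametric Regression in the Presence of Conditionally Heteroscedastic Measurement and Regression Errors," *Biometrics*, 70, 823–834.

Schwartz, L. (1965), "On Bayes Procedures," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 4, 10–26.

Young, L. C. (1969), *Lectures on the Calculus of Variations and Optimal Control Theory*, Philadelphia: Saunders.

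Zhou, S., Pati, D., Wang, T., Yang, Y., and Carroll, R. J. (2019), "Gaussian Processes With Errors in Variables: Theory and Computation," arXiv:1910.06235.
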